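\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\K}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cp}{\overline{\mathbb C}_+}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\begin{frontmatter}

\title{Non-invasive stabilization near a multiple Hopf point by a single delay and a constant gain matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
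The standard analysis of equivariant Pyragas control near a Hopf point requires the symmetry of the target to select a simple pair of critical eigenvalues. We show that stabilization itself needs no such group theoretic restriction. We consider an analytic system with a semisimple non-resonant Hopf eigenvalue of any multiplicity, and an analytic branch of periodic solutions of any isotropy, along which the cubic normal form term does not vanish. The gain matrix may act on all variables. If the equilibrium has no unstable eigenvalues, then one delay and one constant gain matrix can make all small solutions of the branch linearly stable if and only if the branch is nondegenerate in its symmetry class. Unstable eigenvalues of any size are allowed if the spatial symmetries of the target fix a subspace of large enough codimension. For the classical Pyragas control they are allowed under a negative trace condition, a multiplicity condition and the usual parity condition. Finally, for Van der Pol oscillators coupled in a cube, we prove that a scalar gain fails on the ${}^+D_3$ branch, as conjectured by Balanov, Hooton, Krawcewicz and Rachinskii, and that a matrix gain succeeds. Both statements hold for every positive coupling strength.
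\end{abstract}

\end{frontmatter}

\section{Introduction}

A feedback that vanishes on a periodic solution changes the Floquet multipliers of this solution without changing its shape. The best known non-invasive feedback of this kind is due to Pyragas \cite{Pyr92}. It replaces the system $\dot x=F(x)$, $x\in\R^N$, by
\begin{equation}\label{classical}
\dot x=F(x)+\K\bigl(x(t-T)-x(t)\bigr),
\end{equation}
where $T$ is the period of the target. The appeal of \eqref{classical} is that it needs only one delay line and one constant matrix $\K$. The basic problem is to decide when a stabilizing $\K$ exists.

For a symmetric system, one can compare $x(t)$ with a transformed state delayed by a fraction of the period \cite{FFHS,PBS,Sch13,SB16}. Balanov, Hooton, Krawcewicz and Rachinskii \cite{BHKR} average over all symmetries of the target that have the same phase shift. This leads to the control
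\begin{equation}\label{averaged}
\K\bigl(Qx(t-T/n)-x(t)\bigr),
\end{equation}
where $Q$ is the mean of the corresponding matrices. It still has a single delay, and it contains \eqref{classical} as a special case.

Near a Hopf point, stability is usually derived from the exchange of stability principle, following \cite{FFGHS}. This requires the critical eigenvalues of the controlled equilibrium to be simple. However, no gain can move the critical modes that share the symmetry of the target. If they form a space of complex dimension $m$, then the argument is confined to $m=1$. A restriction of this type was identified by Postlethwaite, Brown and Silber \cite{PBS}. In \cite{BHKR} it was used to explain why one branch of oscillations in a cube of Van der Pol oscillators resisted control. There $m=2$ at zero coupling, and the obstruction was conjectured to persist for weak coupling. Even for $m=1$ the known constructions have a gap: the gains of \cite{FFGHS,BPS} stabilize a subcritical branch only if the cubic normal form coefficient is not real.

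Other general results are of a different nature. Sieber \cite{Sie} proved generic stabilizability by extended delayed feedback, which has infinite memory, with a time-periodic or state-dependent gain. De Wolff \cite{dW} stabilized discrete waves of any amplitude by one delay and a scalar gain, provided that the unstable eigenvalues of a twisted monodromy matrix lie in $(-e^2,-1)$. On the negative side, there are odd number limitations \cite{Nak,HKR}, limitations for gains that commute with the linearization \cite{dWS}, and, for special classes of gains, bounds on the product of the period and an unstable exponent \cite{Just,Fie08}.

In this paper, we treat all values of $m$ and keep both the single delay and the constant gain. Our standing assumptions, (A1) and (A2) below, are that the Hopf eigenvalue is semisimple and non-resonant, and that the branch is analytic with a non-vanishing cubic term. All variables are accessible to the control. If the equilibrium has no unstable eigenvalues, we prove that the only obstruction to linear stability is the obvious one: the variational equation must not have a second periodic solution with the symmetry of the target. In particular, every hyperbolic branch can then be stabilized, even by \eqref{classical}. The number of unstable multipliers is arbitrary, and they may be determined by terms of arbitrarily high order. We also give two sets of conditions under which the equilibrium may have arbitrarily large unstable eigenvalues. For the cube, we show that the scalar gain of \cite{BHKR} fails for every positive coupling, while the same control with a matrix gain succeeds.

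The idea is to use the multiple eigenvalue instead of splitting it. To leading order, the control multiplies the slow part of the variational equation by a complex $m\times m$ matrix. (For a related scalar effect in weakly coupled oscillators, see \cite{Nov}.) The slow equation is only real-linear, so this matrix supplies half of the parameters of a general real matrix. We show that this is enough, by a variant of the scaling argument of Fisher and Fuller \cite{FF}. We then realize the required matrix by a gain which is allowed not to commute with the Hopf rotation.

Section \ref{uncontrolled} describes the uncontrolled system and reduces its variational equation. The results are stated in Section \ref{main} and proved in Section \ref{proofs}. Section \ref{conclusions} discusses their scope. An auxiliary lemma on polynomials is proved in the Appendix.

\section{Uncontrolled system}\label{uncontrolled}

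Consider the system
\begin{equation}\label{ode}
\dot x=F(\alpha,x),\qquad x\in V=\R^N,\qquad F(\alpha,0)=0,
\end{equation}
where $F$ is real analytic near $(\alpha_o,0)$ and commutes with a finite group $H$ of linear maps. Put $L=D_xF(\alpha_o,0)$ and $L'=\partial_\alpha D_xF(\alpha_o,0)$. We normalize the Hopf frequency to $1$ and assume the following.

\begin{itemize}
\item[(A1)] The numbers $\pm i$ are semisimple eigenvalues of $L$, and $L$ has no other eigenvalues in $i\Z$.
\end{itemize}

Let $\varphi:H\to\R/\Z$ be a homomorphism whose image has $n\ge1$ elements. A $T$-periodic function $x$ \emph{has the symmetry} $H^\varphi$ if $hx(t-\varphi(h)T)=x(t)$ for all $h\in H$. We do not require $H^\varphi$ to be the full symmetry group of $x$, so the trivial group is always allowed. In the notation of \cite{BHKR}, put
\[
{}_0H=\Ker\varphi,\qquad {}_1H=\varphi^{-1}(1/n),\qquad
P=\frac1{|{}_0H|}\sum_{h\in{}_0H}h,\qquad Q=\frac1{|{}_1H|}\sum_{h\in{}_1H}h .
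\]
Then $P$ is a projection onto the fixed point space $V^{{}_0H}$. For $h\in{}_1H$ we have $Q=hP=Ph$, and hence $Q^n=P$. Therefore $V=V^{{}_0H}\oplus\Ker Q$, the matrix $Q$ is diagonalizable over $\C$, and its nonzero eigenvalues are $n$-th roots of unity. It also follows that $x$ has the symmetry $H^\varphi$ if and only if $Qx(t-T/n)=x(t)$.

Put $\tau=2\pi/n$ and
\[
E=\{v\in\C^N:\ Lv=iv,\ Qv=e^{i\tau}v\},\qquad m=\dim_\C E .
\]
Let $P_E$ be the projection onto $E$ given by the product of the corresponding spectral projections of the commuting matrices $L$ and $Q$.

The target is a branch of solutions $x_\eps(t)=X_\eps(\omega(\eps)t)$ of \eqref{ode} with $\alpha=\alpha(\eps)$. Here $X_\eps$ is $2\pi$-periodic and has the symmetry $H^\varphi$, so that $x_\eps$ has the period $T_\eps=2\pi/\omega(\eps)$.

\begin{itemize}
\item[(A2)] The map $\eps\mapsto(X_\eps,\alpha(\eps),\omega(\eps))\in C^1\times\R^2$ is analytic near $0$. For some integer $q\ge1$ and some $z\in E\setminus\{0\}$,
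\begin{gather*}
X_\eps=\eps^q\re(ze^{it})+o(\eps^q),\\
\alpha=\alpha_o+\hat\alpha\eps^{2q}+o(\eps^{2q}),\qquad
\omega=1+\hat\omega\eps^{2q}+o(\eps^{2q}),
\end{gather*}
and
\begin{equation}\label{cubic}
\hat\alpha P_EL'z-i\hat\omega z\ne0 .
\end{equation}
\end{itemize}

In the bifurcation equation, the vector \eqref{cubic} is balanced by the cubic normal form term evaluated at $z$. Condition \eqref{cubic} holds in the usual situation where $P_EL'|_E$ is a scalar with nonzero real part (transversal crossing) and $\hat\alpha\ne0$ (sub- or supercriticality). It also holds if $\hat\alpha=0$ and $\hat\omega\neq0$.

We call the branch \emph{nondegenerate} if, for all small $\eps>0$, every $T_\eps$-periodic solution of $\dot y=D_xF(\alpha(\eps),x_\eps(t))y$ with the symmetry $H^\varphi$ is a multiple of $\dot x_\eps$. A branch of hyperbolic orbits is nondegenerate.

We now reduce the variational equation to $E$. Let $C^k_{2\pi}$ be the space of $2\pi$-periodic $V$-valued $C^k$ functions, and let $C^k_\varphi$ be its subspace of functions with the symmetry $H^\varphi$. Identify $v\in E$ with the function $\re(ve^{it})$, and define
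\[
\Pi u=\frac1\pi P_E\int_0^{2\pi}u(t)e^{-it}\,dt,\qquad
\cL_\eps u=\omega(\eps)\dot u-D_xF(\alpha(\eps),X_\eps)u .
\]
By equivariance, $\cL_\eps$ maps $C^1_\varphi$ to $C^0_\varphi$. It is Fredholm of index zero between these spaces. By (A1), the kernel of $\cL_0$ in $C^1_\varphi$ is $E$; also, $\Pi\cL_0=0$. Hence $(u,w')\mapsto(\cL_\eps u-w',\Pi u)$ is an isomorphism $C^1_\varphi\times E\to C^0_\varphi\times E$ for $\eps=0$, and thus for small $\eps$. Consequently, the problem
\begin{equation}\label{defJ}
\cL_\eps u=-J(\eps)w,\qquad \Pi u=w,\qquad u\in C^1_\varphi,
\end{equation}
defines a real-linear map $J(\eps):E\to E$ which is analytic in $\eps$.

Below, $U\otimes W$ denotes the map $w\mapsto W(w)U$, and $d=2m-1$.

\begin{theorem}\label{thmJ}
Assume {\rm (A1)} and {\rm (A2)}.
\begin{itemize}
\item[\rm(i)] We have $J(\eps)=\eps^{2q}(J_1+O(\eps))$, where
\[
J_1z=-2(\hat\alpha P_EL'z-i\hat\omega z)\ne0,\qquad J_1(iz)=0.
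\]
\item[\rm(ii)] The branch is nondegenerate if and only if $J(\eps)$ has real rank $d$ for small $\eps>0$. This is always so if $m=1$.
\item[\rm(iii)] For a nondegenerate branch,
\begin{equation}\label{smith}
J(\eps)=\sum_{k=1}^{d}\eps^{\nu_k}U_k(\eps)\otimes W_k(\eps),\qquad 2q=\nu_1\le\dots\le\nu_d,
\end{equation}
with analytic vectors $U_k(\eps)$ and real functionals $W_k(\eps)$. The vectors $U_k=U_k(0)$ are independent over $\R$, and so are the functionals $W_k=W_k(0)$. Moreover, $W_1(z)\ne0$, and $W_k(iz)=0$ for all $k$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $r=\eps^q$. Note that $\cL_\eps$ is bounded below on $C^1_\varphi\cap\Ker\Pi$, uniformly for small $\eps$.

{\bf Step 1.} The equation $\omega\dot X_\eps=F(\alpha,X_\eps)$ gives $\cL_0X_\eps=O(r^2)$. Hence $X_\eps=\Pi X_\eps+O(r^2)$ and
\[
\cL_\eps-\cL_0=-D_x^2F(\alpha_o,0)[\Pi X_\eps,\,\cdot\,]+O(r^2)=O(r).
\]
In \eqref{defJ} we therefore have $u=w+O(r|w|)$ and $-J(\eps)w=\Pi(\cL_\eps-\cL_0)u$. The function $D_x^2F(\alpha_o,0)[\Pi X_\eps,w]$ contains only the harmonics $0,\pm2$, so $\Pi$ annihilates it. Thus $J(\eps)=O(r^2)$.

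{\bf Step 2.} The function $y=\partial_\eps X_\eps/(q\eps^{q-1})$ tends to $\re(ze^{it})$. Differentiating the equation for $X_\eps$ with respect to $\eps$, we obtain
\[
\cL_\eps y=2r^2\re\bigl((\hat\alpha L'z-i\hat\omega z)e^{it}\bigr)+o(r^2).
\]
Let $u$ solve \eqref{defJ} with $w=\Pi y$. Then $y-u\in\Ker\Pi$ and $\cL_\eps(y-u)=O(r^2)$, so $y-u=O(r^2)$. Hence $\Pi\cL_\eps(y-u)=\Pi(\cL_\eps-\cL_0)(y-u)=O(r^3)$, that is, $-J(\eps)\Pi y=\Pi\cL_\eps y+O(r^3)$. This gives the formula for $J_1z$.

{\bf Step 3.} By \eqref{defJ}, $\Pi$ maps the kernel of $\cL_\eps$ in $C^1_\varphi$ isomorphically onto $\Ker J(\eps)$. In particular, $\Ker J(\eps)$ contains the vector $\Pi\dot X_\eps/r$, which tends to $iz$. This completes (i) and proves (ii). Formula \eqref{smith} is the Smith normal form over the ring of convergent real power series. Each $W_k(\eps)$ vanishes on $\Ker J(\eps)$, so $W_k(iz)=0$. Since $J_1z\ne0$, we have $W_k(z)\ne0$ for some $k$ with $\nu_k=\nu_1$, and we list this $k$ first.
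\end{proof}

Our example is the network studied in \cite{BHKR},
\begin{equation}\label{vdp}
\ddot x=f(\alpha,a,x,\dot x):=(\alpha-x^2)\dot x-x+\frac a2\mathcal B\dot x,\qquad x\in\R^8,\quad a>0 .
\end{equation}
Products are componentwise, and $\mathcal B+3I$ is the adjacency matrix of the cube. Let the vertices $1$ and $7$ be opposite. The group ${}^+D_3$ consists of the twelve symmetries of the cube that preserve $\{1,7\}$, taken with the phase $0$, and of their negatives, taken with the phase $1/2$. Thus $n=2$ and $Q=-P$. On $\R^8$, the map $P$ is the orthogonal projection onto the span of
\[
\mathbf 1=(1,\dots,1),\qquad \mathbf u=(3,-1,-1,-1,-1,-1,3,-1).
\]
We have $\mathcal B\mathbf 1=0$ and $\mathcal B\mathbf u=-4\mathbf u$. At $\alpha_o=2a$, assumption (A1) holds and $m=1$. The classical analytic Hopf theorem in the four-dimensional space $V^{{}_0H}$ gives a branch $x=\eps\mathbf u\cos\omega t+o(\eps)$. It is antiperiodic by uniqueness, since $f$ is odd. The solvability condition at order $\eps^3$ gives $\hat\alpha=\sum \mathbf u_j^4/(4\sum \mathbf u_j^2)=7/4$. As $P_EL'z=z/2$, assumption (A2) holds. This is the \emph{${}^+D_3$ branch}.

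\section{Main Results}\label{main}

The controlled system is
\begin{equation}\label{controlled}
\dot x=F(\alpha(\eps),x)+\K\bigl(Qx(t-T_\eps/n)-x(t)\bigr),
\end{equation}
where $\K$ is a real $N\times N$ matrix that does not depend on $t$, $x$ or $\eps$. We say that $\K$ \emph{stabilizes the branch} if, for all small $\eps>0$, the Floquet multiplier $1$ of the solution $x_\eps$ of \eqref{controlled} is algebraically simple and all other multipliers lie in the open unit disc. This implies orbital asymptotic stability \cite[Chapter 10]{HVL}.

Denote by $N_+$ the number of eigenvalues with positive real part of the restriction of $L$ to $V^{{}_0H}$, counted with multiplicity.

\begin{theorem}\label{thm1}
Assume {\rm (A1)}, {\rm (A2)} and
\begin{equation}\label{codim}
2N_+\le N-\dim V^{{}_0H}.
\end{equation}
Then a matrix $\K$ that stabilizes the branch exists if and only if the branch is nondegenerate.
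\end{theorem}

Condition \eqref{codim} holds for every $H^\varphi$ when $L$ has no eigenvalue with positive real part. It holds for every $L$ when $\dim V^{{}_0H}\le N/3$. There is no condition on $m$.

For the classical control, \eqref{codim} excludes unstable eigenvalues of $L$. The next theorem admits them. Call a real matrix \emph{dissipative} if its trace is negative and each of its eigenvalues with positive real part has geometric multiplicity one.

\begin{theorem}\label{thm2}
Let $H$ be trivial, so that \eqref{controlled} is the classical Pyragas control. Assume {\rm (A1)} and {\rm (A2)}, and let $L$ be similar to a direct sum of one or more dissipative matrices. Then a matrix $\K$ that stabilizes the branch exists if and only if the branch is nondegenerate and $L$ has an even number of positive real eigenvalues, counted with multiplicity.
\end{theorem}

For the cube, we measure only velocities and apply only forces, as in \cite{BHKR}.

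\begin{theorem}\label{thm3}
Let $a>0$, and consider the ${}^+D_3$ branch of \eqref{vdp} as a branch of solutions of
\begin{equation}\label{vdpcontrolled}
\ddot x=f(\alpha,a,x,\dot x)-\K\bigl(\dot x(t)+P\dot x(t-T_\eps/2)\bigr).
\end{equation}
\begin{itemize}
\item[\rm(i)] If $\K=bI$ with any $b\in\R$, then all sufficiently small solutions of the branch have a Floquet multiplier outside the closed unit disc.
\item[\rm(ii)] There is a real $8\times8$ matrix $\K$ that stabilizes the branch.
\end{itemize}
\end{theorem}

\begin{remark}
For $\K=bI$, equation \eqref{vdpcontrolled} is the delayed control of \cite{BHKR}. So part (i) confirms the failure conjectured in \cite[Remark 3.4]{BHKR}, and weak coupling is not needed. Part (ii) shows that the failure is caused by the scalar form of the gain.
\end{remark}

\begin{remark}
Theorem \ref{thm1} adds to \cite{FFGHS,BPS} even in the plane. It shows that \eqref{classical} with a constant gain stabilizes the small cycles of $\dot\xi=(\alpha+i)\xi+|\xi|^2\xi$, $\xi\in\C$. The cubic coefficient is real here, which is the case left out in those papers.
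\end{remark}

\begin{remark}
Direct sums are allowed in Theorem \ref{thm2} because symmetry forces multiple eigenvalues. For example, a network of identical cells has $L=I\otimes A+B\otimes C$. If $B$ is symmetric, it suffices that $A+\beta C$ be dissipative for each eigenvalue $\beta$ of $B$. Neither Theorem \ref{thm1} nor Theorem \ref{thm2} bounds the size of the unstable eigenvalues.
\end{remark}

\section{Proofs}\label{proofs}

Write $\Cp=\{\lambda:\re\lambda\ge0\}$. After the period is rescaled to $2\pi$, the linearization of \eqref{controlled} along $x_\eps$ becomes
\begin{equation}\label{variational}
\omega(\eps)\dot y=D_xF(\alpha(\eps),X_\eps(t))y+\K\bigl(Qy(t-\tau)-y(t)\bigr).
\end{equation}
Its monodromy operator on $C([-\tau,0];V)$ is compact and depends continuously on $\eps$ in the operator norm. For $\eps=0$ the equation is autonomous, with the characteristic matrix
\[
\Delta(\lambda)=\lambda I-L+\K(I-e^{-\lambda\tau}Q).
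\]
Its multipliers are the numbers $e^{2\pi\lambda}$ with $\det\Delta(\lambda)=0$, and their algebraic multiplicities are obtained by adding the orders of the corresponding zeros \cite[Chapter 7]{HVL}. In particular, a zero with $\re\lambda>0$ gives a multiplier outside the closed unit disc for all small $\eps$.

\subsection{A stability criterion}

Every gain satisfies $\Delta(i)E=0$. Call $\K$ \emph{admissible} if the only zeros of $\det\Delta$ in $\Cp$ are $\pm i$, these zeros have order $m$, and $E\cap\Ran\Delta(i)=0$. In this case $\Ker\Delta(i)=E$ and $\C^N=E\oplus\Ran\Delta(i)$. Define a complex-linear map $S:E\to E$ by
\[
Sv-\Delta'(i)v\in\Ran\Delta(i),\qquad v\in E.
\]
The coefficient of $(\lambda-i)^m$ in $\det\Delta$ is a nonzero multiple of $\det S$, so $S$ is invertible. We call $M=S^{-1}$ the \emph{effective matrix} of $\K$.

Suppose that the branch is nondegenerate. Taking real exterior powers in \eqref{smith}, we get, for $1\le j\le d$,
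\begin{equation}\label{Jj}
{\textstyle\bigwedge^j}J(\eps)=\eps^{\nu_1+\dots+\nu_j}\bigl(J_j+O(\eps)\bigr),\qquad J_j=\sum_I U_I\otimes W_I .
\end{equation}
The sum runs over the $j$-element sets $I\subset\{1,\dots,d\}$ with $\sum_{k\in I}\nu_k=\nu_1+\dots+\nu_j$, and $U_I$, $W_I$ are the corresponding exterior products. Regarding $M$ as a real-linear map, put
\[
\gamma_0=1,\qquad \gamma_j=\gamma_j(M)=(-1)^j\tr\bigl(({\textstyle\bigwedge^j}M)J_j\bigr).
\]

\begin{proposition}\label{criterion}
Let the branch be nondegenerate and let $\K$ be admissible. Suppose that the effective matrix satisfies
\begin{equation}\label{gamma}
\gamma_j>0\quad(1\le j\le d),\qquad 25\gamma_{j-1}\gamma_{j+1}<\gamma_j^2\quad(1\le j<d).
\end{equation}
Then $\K$ stabilizes the branch.
\end{proposition}

\begin{proof}
For $\eps=0$, the multiplier $1$ has algebraic multiplicity $2m$, and the other multipliers lie in a disc of radius less than $1$. So for small $\eps$ there are exactly $2m$ multipliers near $1$, counted with multiplicity, and the rest stay in the open unit disc. One of the $2m$ equals $1$. It suffices to find $d=2m-1$ distinct multipliers in $(0,1)$ that tend to $1$ as $\eps\to0$.

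{\bf Step 1.} For $\mu\in\R$ and $u\in C^1_{2\pi}$, the function $e^{\mu t}u(t)$ solves \eqref{variational} if and only if
\[
\mathcal F(\mu,\eps)u:=\cL_\eps u+\omega\mu u+\K\bigl(u-e^{-\mu\tau}Qu(\cdot-\tau)\bigr)=0 .
\]
The operator $\mathcal F(0,0):C^1_{2\pi}\to C^0_{2\pi}$ is Fredholm of index zero and multiplies the $k$-th Fourier coefficient by $\Delta(ik)$. By admissibility, its kernel is $E$ and its range meets $E$ trivially. Hence, for small $(\mu,\eps)$, the problem
\begin{equation}\label{defB}
\mathcal F(\mu,\eps)u=B(\mu,\eps)w,\qquad\Pi u=w,\qquad u\in C^1_{2\pi},
\end{equation}
uniquely defines $u$ and a real-linear map $B(\mu,\eps):E\to E$, both smooth in $(\mu,\eps)$. If $\det B(\mu,\eps)=0$, then $e^{2\pi\mu}$ is a multiplier.

For $\mu=0$ the control term vanishes on $C^1_\varphi$. So the solution of \eqref{defJ} also solves \eqref{defB}, and $B(0,\eps)=-J(\eps)$. This identity is exact, which is what allows us to handle terms of all orders in $\eps$. Differentiating \eqref{defB} with respect to $\mu$ at $(0,0)$, where $u=w$, gives $\partial_\mu B(0,0)=S$. Therefore
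\[
B(\mu,\eps)=\mu S(\mu,\eps)-J(\eps),
\]
where $S(\mu,\eps)$ is continuous and $S(0,0)=S$. By \eqref{Jj} and $\det J(\eps)=0$,
\begin{equation}\label{expansion}
\frac{\det B(\mu,\eps)}{\det S(\mu,\eps)}=\sum_{k=0}^dc_k\mu^{2m-k}(1+o(1)),\qquad c_k=\gamma_k\eps^{\nu_1+\dots+\nu_k},
\end{equation}
as $(\mu,\eps)\to0$.

{\bf Step 2.} Put $r_k=c_k/c_{k-1}>0$. By \eqref{gamma}, we have $r_{k+1}<r_k/25$ for $0<\eps\le1$. Also $r_1\to0$ as $\eps\to0$. Let $\rho_0=5r_1$ and $\rho_j=r_j/5$ for $1\le j\le d$. The ratio of the $k$-th to the $(k-1)$-th of the numbers $c_k\rho_j^{2m-k}$ is $r_k/\rho_j$. It is at least $5$ for $k\le j$ and at most $1/5$ for $k>j$. So the numbers with $k\ne j$ add up to less than half of the $j$-th one. For small $\eps$, the function \eqref{expansion} therefore has the sign $(-1)^j$ at $\mu=-\rho_j$. Hence it vanishes in each of the $d$ intervals $(-\rho_{j-1},-\rho_j)$.
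\end{proof}

\subsection{Choice of the effective matrix}

By a \emph{sector} we mean an open sector of $\C$ with vertex $0$.

\begin{lemma}\label{algebra}
Let the branch be nondegenerate, let $\mathcal S$ be a sector of opening greater than $\pi$, and let $R>0$. There is a complex-linear map $M:E\to E$ that satisfies \eqref{gamma} and has $m$ distinct eigenvalues, all in $\mathcal S$ and of modulus greater than $R$.
\end{lemma}

\begin{proof}
Put $v_1=z$. Given vectors $v_2,\dots,v_m\in E$ and complex-linear functionals $\ell_1,\dots,\ell_m$ on $E$, define
\[
e_{2k-2}=iv_k,\qquad e_{2k-1}=v_k,\qquad f_{2k-1}=\re\ell_k,\qquad f_{2k}=\im\ell_k .
\]
The two numberings are shifted by one so that the phase direction $e_0=iz$ drops out. For $1\le j\le d$ and $1\le k\le m$, put
\[
\delta_j=(f_1\wedge\dots\wedge f_j)\bigl(J_j(e_1\wedge\dots\wedge e_j)\bigr),\qquad
D_k=\det\bigl(\ell_{k'}(v_{k''})\bigr)_{k',k''\le k},
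\]
and let $\delta_0=D_0=1$.

{\bf Step 1.} We show that all $\delta_j$ and $D_k$ can be made nonzero. They are polynomials in the real coordinates of $v_2,\dots,v_m,\ell_1,\dots,\ell_m$, so it is enough to treat them one at a time. For $D_k$ this is clear. For $\delta_j$ we use the following fact.

\begin{itemize}
\item[$(*)$] Let $Y$ be a real $j$-dimensional subspace of a complex vector space. There are complex-linear functionals $\ell_1,\ell_2,\dots$ such that the first $j$ terms of the list $\re\ell_1,\im\ell_1,\re\ell_2,\dots$ are independent on $Y$.
\end{itemize}

This is trivial for $j\le1$. For $j\ge2$, take $y,y'\in Y$ independent over $\R$. If they are independent over $\C$, choose $\ell_1(y)=1$ and $\ell_1(y')=i$. Otherwise choose any $\ell_1$ with $\ell_1(y)=1$. In both cases $\ell_1(Y)=\C$, and we continue with $Y\cap\Ker\ell_1$, which has dimension $j-2$. This proves $(*)$.

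The real functionals $W$ on $E$ form a complex vector space with $(iW)(v)=W(iv)$. The complex-linear functionals on this space are the maps $W\mapsto W(iv)+iW(v)$, $v\in E$. Since $W_1(z)\ne0$, the real combinations of $W_1,\dots,W_j$ that vanish at $e_1=z$ form a subspace of dimension $j-1$. Applying $(*)$ to it, we find $v_2,\dots,v_m$ such that no nonzero element of this subspace vanishes at all of $e_2,\dots,e_j$. Then
\[
(W_1\wedge\dots\wedge W_j)(e_1\wedge\dots\wedge e_j)\ne0 .
\]
As the $U_I$ in \eqref{Jj} are independent, the $j$-vector $J_j(e_1\wedge\dots\wedge e_j)$ is nonzero. By \eqref{Jj} it is a limit of decomposable $j$-vectors. Hence it is decomposable and represents a real $j$-dimensional subspace of $E$. Applying $(*)$ to this subspace, we get $\delta_j\ne0$.

{\bf Step 2.} Starting from such a choice, replace each $\ell_k$ by $e^{i\theta_k}\ell_k$. The forms $f_{2k-1}\wedge f_{2k}$ do not change. So $\delta_j$ does not change for even $j$, while $\delta_{2k-1}$ becomes a nontrivial combination of $\cos\theta_k$ and $\sin\theta_k$ that does not depend on the other angles. Thus $\delta_{2k-1}/\delta_{2k-2}<0$ for $\theta_k$ in an open half-circle. The ratio $D_k/D_{k-1}$ is multiplied by $e^{i\theta_k}$, so it lies in $\mathcal S$ for $\theta_k$ in an arc longer than $\pi$. The two arcs intersect. We can therefore assume that
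\begin{equation}\label{phases}
\delta_{2k-1}/\delta_{2k-2}<0,\qquad D_k/D_{k-1}\in\mathcal S,\qquad 1\le k\le m .
\end{equation}

{\bf Step 3.} For small $s>0$, put $t_j=-\sign(\delta_j/\delta_{j-1})s^j$ and
\[
M=\sum_{k=1}^mt_{2k-1}\,v_k\otimes\ell_k+\sum_{k=1}^{m-1}t_{2k}\,v_{k+1}\otimes\ell_k .
\]
Using $v\otimes\ell=v\otimes\re\ell+(iv)\otimes\im\ell$ and regrouping, we obtain
\[
M=t_1\,e_0\otimes f_2+\sum_{j=1}^dt_j\,\tilde e_j\otimes\tilde f_j,
\]
where
\[
(\tilde e_j,\tilde f_j)=
\begin{cases}
\bigl(e_j+(t_{j+1}/t_j)e_{j+2},\ f_j\bigr),& j<d\text{ odd},\\
\bigl(e_j,\ f_j+(t_{j+1}/t_j)f_{j+2}\bigr),& j\text{ even},\\
(e_d,\ f_d),& j=d.
\end{cases}
\]
The term $t_1e_0\otimes f_2$ does not affect $\gamma_j$, because all $W_k$ vanish at $e_0$. Hence
\[
\gamma_j=(-1)^j\sum_{|I|=j}\Bigl(\prod_{k\in I}t_k\Bigr)\tilde f_I(J_j\tilde e_I)
=s^{j(j+1)/2}\bigl(|\delta_j|+O(s)\bigr).
\]
So $\gamma_j>0$ and $\gamma_{j-1}\gamma_{j+1}/\gamma_j^2=O(s)$, and \eqref{gamma} holds for small $s$.

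By \eqref{phases}, we have $M=\sum_ks^{2k-1}(v_k+O(s))\otimes\ell_k$. The $k$-th elementary symmetric function of the eigenvalues of the complex-linear map $M$ is thus $s^{k^2}(D_k+O(s))$. Substitute $s^{2k-1}\xi$ into the characteristic polynomial, divide by the lowest power of $s$, and let $s\to0$. The limit is $\pm\xi^{m-k}(D_{k-1}\xi-D_k)$. So the eigenvalues of $M$ are
\[
s^{2k-1}\bigl(D_k/D_{k-1}+o(1)\bigr),\qquad 1\le k\le m.
\]
For small $s$ they are distinct and lie in $\mathcal S$. Finally, multiply $M$ by a large positive number. This preserves \eqref{gamma}.
\end{proof}

\subsection{Realization of the effective matrix}

For $v\in E\setminus\{0\}$, the real plane $\{\re(\xi v):\xi\in\C\}$ is invariant under $L$ and $Q$. The notions of admissible gain and effective matrix make sense on this plane, with $\C v$ in place of $E$. The effective matrix is then a complex number.

\begin{lemma}\label{plane}
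There are a sector $\mathcal S$ of opening greater than $\pi$ and a number $R$, depending only on $n$, such that each $M\in\mathcal S$ with $|M|>R$ is the effective matrix of an admissible real gain on this plane.
\end{lemma}

\begin{proof}
In the basis $v,\bar v$ we have $L=\diag(i,-i)$ and $Q=\diag(e^{i\tau},e^{-i\tau})$. For $\kappa\in\C$ and $\eta\ge0$, the matrix
\[
\K=\frac1\tau\begin{pmatrix}\kappa&\sqrt\eta\\ \sqrt\eta&\bar\kappa\end{pmatrix}
\]
represents a real map. Put $g(\xi)=\int_0^1e^{-\xi t}dt=(1-e^{-\xi})/\xi$ and $g_\pm(\lambda)=g(\tau(\lambda\mp i))$. Then
\[
\Delta(\lambda)=\begin{pmatrix}1+\kappa g_+&\sqrt\eta\,g_-\\ \sqrt\eta\,g_+&1+\bar\kappa g_-\end{pmatrix}
\begin{pmatrix}\lambda-i&0\\0&\lambda+i\end{pmatrix}.
\]
Let $\Phi(\lambda)$ be the determinant of the first factor.

{\bf Step 1.} We have $g(0)=1$ and $g'(0)=-1/2$. On $\Cp\setminus\{0\}$ we have $|g(\xi)|<1$ and $|g(\xi)|\le2/|\xi|$. For $(\kappa,\eta)=(-1,0)$, the only zeros of $\Phi=(1-g_+)(1-g_-)$ in $\Cp$ are therefore $\pm i$, and they are simple. For nearby $(\kappa,\eta)$, the only zeros of $\Phi$ that can lie in $\Cp$ are their continuations $\lambda_*$ and $\bar\lambda_*$.

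Since $1+\bar\kappa g_-(i)\ne0$, we have $v\notin\Ran\Delta(i)$. Moreover, $\lambda_*$ is the zero near $i$ of
\[
\sigma(\lambda)=\frac{\Phi}{1+\bar\kappa g_-}=1+g_+\Bigl(\kappa-\frac{\eta g_-}{1+\bar\kappa g_-}\Bigr),
\]
and the definition of $S$ gives $S=\sigma(i)$. Thus, if $\re\lambda_*<0$, the gain is admissible and its effective matrix is $1/\sigma(i)$.

For $\eta=0$ we have $S=1+\kappa$. So we may use $(S,\eta)$ near $(0,0)$ as real analytic coordinates in place of $(\kappa,\eta)$. Let $c(\eta)$ be the value of $\sigma'(i)$ for $S=0$. Then
\begin{equation}\label{root}
\lambda_*=i-\frac S{c(\eta)}+O(|S|^2),\qquad
c(\eta)=\frac\tau2-\eta\tau\frac{g'(2i\tau)}{(1-g(2i\tau))^2}+O(\eta^2).
\end{equation}

{\bf Step 2.} We claim that $c(\eta)$ is not real for small $\eta>0$. With $y=2\tau=4\pi/n$ and $\zeta=e^{-iy}$,
\[
\frac{g'(iy)}{(1-g(iy))^2}=\frac{iy\zeta+\zeta-1}{(iy+\zeta-1)^2}.
\]
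If this number were real, then $\im\bigl[(iy\zeta+\zeta-1)(\bar\zeta-1-iy)^2\bigr]=0$. The left-hand side is a polynomial in $y$ with algebraic coefficients, because $\zeta$ is a root of unity. The coefficient of $y^3$ is $-\re\zeta$, and the constant term is $-|\zeta-1|^2\im\zeta$. These cannot both vanish. As $\pi$ is transcendental, the claim follows.

Fix a small $\eta_0>0$. For small $\delta>0$, the sectors $\{M:\re(cM)>\delta|cM|\}$ with $c=c(0)$ and $c=c(\eta_0)$ overlap and have different axes, and their union $\mathcal S$ has opening greater than $\pi$. If $M\in\mathcal S$ is large, take $S=1/M$ and the corresponding $\eta\in\{0,\eta_0\}$. Then $\re\lambda_*<0$ by \eqref{root}.
\end{proof}

Let $V_c=\{\re v:v\in E\}$, and let $V'$ be the kernel of the real projection $P_E+\overline{P_E}$. The splitting $V=V_c\oplus V'$ is invariant under $L$ and $Q$.

\begin{proposition}\label{separation}
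Let the branch be nondegenerate. Suppose that, for some real gain on $V'$, the characteristic matrix on $V'$ is invertible for all $\lambda\in\Cp$. Then some $\K$ stabilizes the branch.
\end{proposition}

\begin{proof}
Take $\mathcal S$ and $R$ from Lemma \ref{plane}, and then $M$ from Lemma \ref{algebra}. The eigenvectors of $M$ split $V_c$ into $m$ invariant planes. On each plane, use the gain from Lemma \ref{plane} that realizes the corresponding eigenvalue. On $V'$, use the given gain. The direct sum of these gains is admissible, and its effective matrix is $M$. Now apply Proposition \ref{criterion}.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

Necessity is the observation of \cite[Theorem 1]{dWS}, adapted to \eqref{controlled}. A periodic solution of the uncontrolled variational equation with the symmetry $H^\varphi$ also solves the controlled one. If there are two independent solutions of this kind, the multiplier $1$ is not simple, whatever $\K$ is.

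For sufficiency we need a gain on $V'$. We use two facts about the functions
\[
p(\lambda)=1-\zeta e^{-\lambda\tau},\qquad|\zeta|=1 .
\]
On $\Cp$ we have $\re p\ge0$, with equality only at the zeros of $p$. These zeros form a closed discrete subset of $i\R$.

\begin{lemma}\label{highgain}
Let $Z$ be continuous on a set $\Omega\subset\Cp$. Suppose that the set $\{\lambda\in\Omega:\re Z(\lambda)\le0\}$ is compact and contains no zero of $p$. Then $Z+kp$ has no zeros in $\Omega$ for all large $k>0$.
\end{lemma}

\begin{proof}
On the compact set, $\re p$ has a positive lower bound and $Z$ is bounded. Outside it, $\re Z>0$ and $\re p\ge0$. So $\re(Z+kp)>0$ on $\Omega$ for large $k$.
\end{proof}

\begin{lemma}\label{compensator}
Let $\re l>0$, and let $\Gamma\subset i\R$ be closed and discrete. There are monic quadratic polynomials $\psi_1,\psi_2$, real if $l$ is real, with the following properties. The polynomial $\psi_2$ has no roots in $\Cp$. For $Z=(\lambda-l)\psi_1/\psi_2$, the set $\{\lambda\in\Cp:\re Z\le0\}$ is compact and disjoint from $\Gamma$.
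\end{lemma}

\begin{proof}
Choose $w>0$ with $\pm iw\notin\Gamma$. As $\re l\ne0$, there are real $c,c'$ with $cl+ic'=(l+1)(l^2+w^2)$, and $c'=0$ if $l$ is real. Define
\[
(\lambda-l)\psi_1=(\lambda+1)(\lambda^2+w^2)-c\lambda-ic',\qquad\psi_2=\lambda^2+\delta\lambda+w^2 .
\]
Then $Z=\lambda+1-\delta+O(1/|\lambda|)$, uniformly for $0<\delta\le1/2$. So $\re Z>0$ in $\Cp$ outside a disc that does not depend on $\delta$. At each of the finitely many points of $\Gamma$ in this disc, $\re Z\to1$ as $\delta\to0$. Take $\delta$ small.
\end{proof}

Split $V'=V_-\oplus V_+\oplus\Ker Q$. Here $V_-$ and $V_+$ are the spectral subspaces of $L$ in $V'\cap V^{{}_0H}$ for the eigenvalues with non-positive and positive real part, respectively. By \eqref{codim}, $\dim\Ker Q\ge2\dim V_+$.

{\bf Step 1.} On $V_-$ take $\K=I$. Triangularize $L$ and $Q$ simultaneously. The characteristic determinant becomes a product of factors $\lambda-l+p(\lambda)$, where $(l,\zeta)$ is a joint eigenvalue of $(L,Q)$ and $\re l\le0$. Taking real parts, we see that such a factor can vanish in $\Cp$ only if $\lambda=l$ and $p(l)=0$. Then $e^{2\pi l}=\zeta^n=1$. By (A1), $l=\pm i$ and $\zeta=e^{\pm i\tau}$. These joint eigenvalues occur only in $V_c$. So there are no zeros in $\Cp$.

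{\bf Step 2.} On $\Ker Q$ the control is instantaneous. We use these variables as an auxiliary controller, which may itself be unstable, as in \cite{Pyr01}. On $V_+\oplus\Ker Q$ the characteristic matrix is
\[
\begin{pmatrix}\lambda I-L+\K_{11}(I-e^{-\lambda\tau}Q)&\K_{12}\\ \K_{21}(I-e^{-\lambda\tau}Q)&\lambda I-A\end{pmatrix},
\]
where $\K_{11},\K_{12},\K_{21}$ and $A=L|_{\Ker Q}-\K_{22}$ are arbitrary.

Choose a real basis of $V_+$ in which $L$ and $Q$ are block triangular, and each diagonal block is a copy of $\R$ or $\C$ on which they act by multiplication by numbers $l$ and $\zeta$. Assign to each block a copy of $\R^2$ or $\C^2$, respectively, in $\Ker Q$. This uses $2\dim V_+$ real dimensions. On the rest of $\Ker Q$ take $A=-I$. Let the gain couple each block only with its own copy, by real or complex matrices, respectively. The characteristic determinant is then a product of factors $\lambda+1$, of factors
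\begin{equation}\label{factor}
\det(\lambda I-A)\Bigl(\lambda-l+p(\lambda)\bigl[\K_{11}-\K_{12}(\lambda I-A)^{-1}\K_{21}\bigr]\Bigr)
\end{equation}
with $2\times2$ matrices $A$, and, for complex blocks, of the factors \eqref{factor} with conjugate coefficients.

Apply Lemma \ref{compensator} with $\Gamma$ the zero set of $p$. Let $A$ be the companion matrix of $\psi_1$, and let $\K_{21}$ be a cyclic vector for $A$. For any $k$, we can then choose $\K_{11}$ and $\K_{12}$ so that the square bracket equals $k\psi_2/\psi_1$. The factor \eqref{factor} becomes $\psi_2(Z+kp)$. By Lemma \ref{highgain}, it has no zeros in $\Cp$ for large $k$. Proposition \ref{separation} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm2}}

Now $Q=I$, $\tau=2\pi$ and $p(\lambda)=1-e^{-2\pi\lambda}$. Nondegeneracy is necessary as before. The parity condition is equivalent to $\det(-L)>0$, and its necessity is the odd number argument \cite{Nak}. Indeed, if $\det\Delta(0)=\det(-L)<0$, then $\det\Delta$ has a positive zero for every $\K$.

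Call a real matrix $A$ \emph{stabilizable} if there is a real $\K$ with $\det(\lambda I-A+p(\lambda)\K)\ne0$ on $\Cp$. This property is preserved under similarity and direct sums. It is also preserved under small perturbations, since the zeros in $\Cp$ are bounded in terms of $\|A\|$ and $\|\K\|$. By Step 1 of the previous proof, $A$ is stabilizable if its eigenvalues lie in the closed left half-plane and outside $i\Z$.

Removing the imaginary eigenvalues from a dissipative matrix does not change its trace. So $L|_{V'}$ is again a direct sum of dissipative matrices. By Proposition \ref{separation}, it remains to prove the following statement about equilibria. It may be compared with \cite{KHKM}, where the delay is a design parameter; here the delay is prescribed.

\begin{proposition}\label{equilibrium}
Let $A$ be a direct sum of dissipative matrices. If $A$ has no eigenvalues in $i\Z$ and $\det(-A)>0$, then $A$ is stabilizable.
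\end{proposition}

For a monic real polynomial $\chi$, let $C_\chi$ be its companion matrix and let $\tr\chi$ be the sum of its roots. A monic real polynomial $\psi$ of degree $\deg\chi-1$ is called a \emph{reduction} of $\chi$ if
\[
\re(\chi\bar\psi)>0\ \text{ on }i\Z,\qquad \tr\psi>\tr\chi .
\]

\begin{lemma}\label{elimination}
Let $\psi$ be a reduction of $\chi$. If $C_\psi\oplus A_0$ is stabilizable, then so is $C_\chi\oplus A_0$.
\end{lemma}

\begin{proof}
Put $\beta=\tr\psi-\tr\chi>0$, and let $v$ be a cyclic vector for $C_\psi$. For a suitable real vector $c$,
\[
\chi/\psi=\lambda+\beta-c^T(\lambda I-C_\psi)^{-1}v .
\]
The matrix $\left(\begin{smallmatrix}-\beta&c^T\\ v&C_\psi\end{smallmatrix}\right)$ has the characteristic polynomial $\chi$, and the first basis vector is cyclic for it. So it is similar to $C_\chi$.

Let $\K_0$ stabilize $C_\psi\oplus A_0$, with the characteristic matrix $\Delta_0$. Extend $v$ and $c$ by zeros. For the gain $\diag(k,\K_0)$, the characteristic determinant is $(Z+kp)\det\Delta_0$, where
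\[
Z(\lambda)=\lambda+\beta-c^T\Delta_0(\lambda)^{-1}v .
\]
This function is continuous on $\Cp$ and equals $\lambda+\beta+O(1/|\lambda|)$ there. At the zeros of $p$ it equals $\chi/\psi$, which has positive real part. So Lemma \ref{highgain} applies.
\end{proof}

The next lemma is proved in the Appendix.

\begin{lemma}\label{polynomials}
Let $\chi$ be a monic real polynomial without roots on $i\R$.
\begin{itemize}
\item[\rm(a)] If $\tr\chi<0$ and $\chi(0)>0$, then $\chi$ has a reduction $\psi$ with $C_\psi$ stabilizable.
\item[\rm(b)] If $\tr\chi<0$ and $\chi(0)<0$, then $\chi$ has reductions $\psi$ with $C_\psi$ similar to $(\delta)\oplus C$, where $C$ is stabilizable and $\delta>0$ is as small as desired.
\item[\rm(c)] If $\tr\chi\ge0$ and $\chi$ has a root with negative real part, then $\chi$ has reductions $\psi$ with $\tr\psi-\tr\chi$ as small as desired.
\end{itemize}
\end{lemma}

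\begin{proof}[Proof of Proposition \ref{equilibrium}]
We use induction on the size of $A$; size zero is trivial. The part of $A$ with imaginary eigenvalues is stabilizable and can be split off. So assume that there are no such eigenvalues. Take one dissipative summand and write it, up to similarity, as $C_\chi\oplus A_1$, where $\chi$ is its minimal polynomial. By the multiplicity assumption, all eigenvalues of $A_1$ have negative real part. Let $A_2$ be the sum of the other summands.

{\bf Case 1:} $\tr\chi<0$ and $\chi(0)>0$. By Lemmas \ref{polynomials}(a) and \ref{elimination}, $C_\chi$ is stabilizable. So is $A_1$, and so is $A_2$ by induction.

{\bf Case 2:} $\tr\chi<0$ and $\chi(0)<0$. Then $\deg\chi\ge2$ and $\det(-A_2)<0$, so $A_2$ has at least one summand. Take $\psi$ from Lemma \ref{polynomials}(b). For small $\delta$, this summand remains dissipative when $(\delta)$ is added to it. Hence $(\delta)\oplus A_2$ is stabilizable by induction. Then $C_\psi\oplus A_1\oplus A_2$ is stabilizable, and Lemma \ref{elimination} applies.

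{\bf Case 3:} $\tr\chi\ge0$. Since the chosen summand has negative trace, $\chi$ has a root with negative real part. By Lemma \ref{polynomials}(c), there is a reduction $\psi$ such that $C_\psi\oplus A_1$ has negative trace. This matrix is dissipative because $C_\psi$ is cyclic. By the definition of a reduction, $\psi$ has no roots in $i\Z$ and $\psi(0)\chi(0)>0$. So $C_\psi\oplus A_1\oplus A_2$ is stabilizable by induction, and Lemma \ref{elimination} applies again.
\end{proof}

This proves Theorem \ref{thm2}.

\subsection{Proof of Theorem \ref{thm3}}

{\bf Part (i).} For $\K=bI$ and $\alpha=2a$, the mode $\mathbf 1$ contributes the factor
\[
D(\lambda)=\lambda^2+(b-2a)\lambda+1+b\lambda e^{-\pi\lambda}
\]
to the characteristic determinant. Suppose that $D$ has no zeros with $\re\lambda>0$, and put
\[
\Theta(\lambda)=e^{-\pi\lambda}D(-\lambda)/D(\lambda).
\]
Since $D$ is real, its imaginary zeros cancel in this quotient. Thus $\Theta$ is holomorphic near $\Cp$. It is bounded on $\Cp$, has modulus one on $i\R$, and tends to $0$ as $\lambda\to+\infty$. By the Phragm\'en--Lindel\"of principle, $|\Theta|<1$ for $\re\lambda>0$. Hopf's boundary point lemma, applied locally to $\log|\Theta|$, shows that $\Theta'\ne0$ on $i\R$.

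On the other hand, $\Theta(iy)=\overline{G(y)}/G(y)$, where $G(y)=e^{i\pi y/2}D(iy)$. We compute
\[
\re G(y)=(1-y^2)\cos\frac{\pi y}2+2ay\sin\frac{\pi y}2,\qquad G(0)=1,\qquad G(1)=2a .
\]
So $\re G>0$ on $[0,1]$, and the principal argument of $G$ vanishes at both ends. By Rolle's theorem, $\Theta'(iy)=0$ for some $y\in(0,1)$. This contradiction shows that $D$ has a zero with positive real part, which proves (i).

{\bf Part (ii).} Let $\K\mathbf u=0$, and let $\K$ preserve $\mathbf u^\perp=\R\mathbf 1\oplus\Ker P$. Put $s=\lambda+1/\lambda$ and $p=1+e^{-\pi\lambda}$. On $\mathbf u^\perp$, the characteristic matrix of \eqref{vdpcontrolled} at $\alpha=2a$ is
\[
\lambda\begin{pmatrix}s-2a+\K_{11}p&\K_{12}\\ \K_{21}p&sI-A\end{pmatrix},
\]
where $A=(2aI+\frac a2\mathcal B)|_{\Ker P}-\K_{22}$ is an arbitrary real $6\times6$ matrix. Apply Lemma \ref{compensator} in the variable $s$, with $l=2a$ and $\Gamma=\{i(j-1/j):j\text{ odd}\}$. Choosing the blocks as in \eqref{factor}, we make the determinant equal to
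\[
\lambda^7(s+1)^4\psi_2(s)\bigl(Z(s)+kp(\lambda)\bigr).
\]
Its value at $\lambda=0$ is $1$. The map $\lambda\mapsto s$ from $\Omega=\Cp\setminus\{0\}$ to $\Cp$ is proper and sends the zeros of $p$ to $\Gamma$. By Lemma \ref{highgain}, the determinant has no zeros in $\Cp$ for large $k$.

The mode $\mathbf u$ is not controlled. So the corresponding gain of the first order system is admissible, with $M=1$. By Theorem \ref{thmJ}, the branch is nondegenerate and $\gamma_1=-\tr J_1=\hat\alpha=7/4>0$. Proposition \ref{criterion} completes the proof. \qed

\section{Conclusions}\label{conclusions}

Under assumptions (A1), (A2) and \eqref{codim}, the dimension of the critical space fixed by the symmetry of a branch does not limit Pyragas control. One delay and one constant gain matrix stabilize the branch exactly when it is nondegenerate in its symmetry class. Symmetry is useful in two other ways: it weakens the nondegeneracy requirement, and it supplies instantaneously controlled variables that can compensate strong instabilities. For the classical control, dissipation serves the second purpose, subject to the parity condition.

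The results are local, and the gains are built from the model. They have entries on widely separated scales, and we give no lower bound on the range of amplitudes or on the basin of attraction. We do not claim that \eqref{codim} or the dissipativity assumption is necessary. The exact condition for a general unstable equilibrium is not determined here, nor is the case where only some variables can be actuated, apart from Theorem \ref{thm3}.

\section{Appendix}

Here we prove Lemma \ref{polynomials}. Let $\nu=\deg\chi$.

{\bf Parts (a) and (b).} Write $\nu-1=2e+\kappa$ with $\kappa\in\{0,1\}$, and
\[
\chi(iy)=i^{\nu-1}\bigl(R(y)+i\tilde R(y)\bigr)
\]
with real polynomials $R,\tilde R$. Then $R(y)=y^\kappa R_0(y^2)$, where $R_0$ has degree $e$ and the leading coefficient $-\tr\chi>0$. To each root $\rho$ of $R_0$, counted with multiplicity, assign the number
\[
\rho'=\begin{cases}\rho,&\rho\in[1,\infty)\text{ is not the square of an integer},\\
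\rho+1/2,&\rho\in[1,\infty)\text{ is the square of an integer},\\
1/2,&\rho\notin[1,\infty).\end{cases}
\]
We make one exception. If $\kappa=0$ and $\chi(0)<0$, then the product of the roots of $R_0$ is negative, because $\chi(0)=(-1)^eR_0(0)$. In this case we pick one negative root and assign to it $\rho'=-\delta_0^2$, with a small $\delta_0>0$.

Put $\psi_0(\lambda)=\lambda^\kappa\prod(\lambda^2+\rho')$. Then $\tr\psi_0=0$ and
\[
\re(\chi\bar\psi_0)(iy)=y^{2\kappa}R_0(y^2)\prod(y^2-\rho').
\]
By construction, this number is positive at each integer $y$ with $R(y)\ne0$, and it is zero at the other integers. The integer zeros of $R$ form a symmetric set with at most $\nu-1$ elements. Hence there is a real polynomial $\psi_*$ of degree at most $\nu-2$ with $\psi_*(iy)=\chi(iy)$ at all of them.

We claim that $\psi=\psi_0+\theta\psi_*$ is a reduction of $\chi$ for small $\theta>0$. First, $\tr\psi-\tr\chi\to-\tr\chi>0$ as $\theta\to0$. Next, $\chi/\psi=\lambda+\tr\psi-\tr\chi+O(1/|\lambda|)$ uniformly in $\theta$, which gives $\re(\chi\bar\psi)>0$ on $i\Z$ outside a fixed finite set. At the integer zeros of $R$ we have $\re(\chi\bar\psi)=\theta|\chi|^2>0$. At the remaining finitely many points, positivity follows by continuity.

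The nonzero imaginary roots of $\psi_0$ lie outside $i\Z$. The roots of $\psi$ near them form a real factor, whose companion matrix is close to a stabilizable one and is therefore stabilizable. If $\kappa=0$ and $\chi(0)>0$, there are no other roots. If $\kappa=0$ and $\chi(0)<0$, there are two more roots, which are real and close to $\pm\delta_0$. If $\kappa=1$, there is one more root, which is real and close to $0$. Its sign is opposite to that of $\psi(0)$, and hence to that of $\chi(0)$. This proves (a) and (b).

{\bf Part (c).} Let $\mathcal G$ be the set of functions $g=\psi/\chi$, with $\psi$ real and monic of degree $\nu-1$, such that $\re g\ge0$ on $i\R$. This set is convex. At infinity, $g=\lambda^{-1}-\beta(g)\lambda^{-2}+\dots$, where $\beta(g)=\tr\psi-\tr\chi$. Note that $\beta$ is affine and is non-negative on $\mathcal G$. For a root $l$ of $\chi$, put
\[
g_l=\tfrac12\bigl((\lambda-l)^{-1}+(\lambda-\bar l)^{-1}\bigr).
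\]
If $\re l<0$, then $\re g_l>0$ on $i\R$ and $\beta(g_l)>0$. So it is enough to find $g\in\mathcal G$ with arbitrarily small $\beta(g)$. The required reduction is then $\chi\cdot((1-\theta)g+\theta g_l)$ with small $\theta>0$.

If $\chi$ has two roots $l$ and $-l$, take $g=(g_l+g_{-l})/2$. Then $\re g=0$ on $i\R$ and $\beta(g)=0$.

Otherwise, let $A=C_\chi$ and let $c$ be a cyclic vector for $A^T$. The equation
\[
\Sigma A+A^T\Sigma=-cc^T
\]
has a unique solution $\Sigma$, which is real and symmetric. If $\Sigma v=0$, then $c^Tv=0$ and $\Sigma Av=0$. So $\Ker\Sigma$ is $A$-invariant and orthogonal to $c$, and hence trivial. For a real $v_0\ne0$ in the stable subspace of $A$,
\[
v_0^T\Sigma v_0=\int_0^\infty(c^Te^{At}v_0)^2dt>0 .
\]
For any real $v$ with $v^T\Sigma v>0$, put $g=v^T\Sigma(\lambda I-A)^{-1}v/(v^T\Sigma v)$. The equation for $\Sigma$ gives
\[
\re g(iy)=\frac{|c^T(iyI-A)^{-1}v|^2}{2v^T\Sigma v}\ge0,\qquad\beta(g)=\frac{(c^Tv)^2}{2v^T\Sigma v}.
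\]
It also gives $c^T\Sigma^{-1}c=-2\tr\chi$. For $v=v_0+\theta\Sigma^{-1}c$ with $\theta\in\R$, we therefore have
\[
c^Tv=c^Tv_0-2\theta\tr\chi,\qquad v^T\Sigma v=v_0^T\Sigma v_0+2\theta\,c^Tv_0-2\theta^2\tr\chi .
\]
If $\tr\chi>0$, the choice $\theta=c^Tv_0/(2\tr\chi)$ gives $v^T\Sigma v>0$ and $\beta(g)=0$. If $\tr\chi=0$, then either $c^Tv_0=0$ and $\beta(g)=0$, or $\beta(g)\to0$ as $\theta\,c^Tv_0\to+\infty$. This proves (c). \qed

\begin{thebibliography}{99}

\bibitem{Pyr92} K. Pyragas, Continuous control of chaos by self-controlling feedback, Phys. Lett. A 170 (1992) 421--428.

\bibitem{FFHS} B. Fiedler, V. Flunkert, P. H\"ovel, E. Sch\"oll, Delay stabilization of periodic orbits in coupled oscillator systems, Phil. Trans. R. Soc. A 368 (2010) 319--341.

\bibitem{PBS} C. M. Postlethwaite, G. Brown, M. Silber, Feedback control of unstable periodic orbits in equivariant Hopf bifurcation problems, Phil. Trans. R. Soc. A 371 (2013) 20120467.

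\bibitem{Sch13} I. Schneider, Delayed feedback control of three diffusively coupled Stuart--Landau oscillators: a case study in equivariant Hopf bifurcation, Phil. Trans. R. Soc. A 371 (2013) 20120472.

\bibitem{SB16} I. Schneider, M. Bosewitz, Eliminating restrictions of time-delayed feedback control using equivariance, Discrete Contin. Dyn. Syst. 36 (2016) 451--467.

\bibitem{BHKR} Z. Balanov, E. Hooton, W. Krawcewicz, D. Rachinskii, Non-invasive stabilization of periodic orbits in $O_4$-symmetrically coupled Van der Pol oscillators, arXiv:1608.04884.

\bibitem{FFGHS} B. Fiedler, V. Flunkert, M. Georgi, P. H\"ovel, E. Sch\"oll, Refuting the odd-number limitation of time-delayed feedback control, Phys. Rev. Lett. 98 (2007) 114101.

\bibitem{BPS} G. Brown, C. M. Postlethwaite, M. Silber, Time-delayed feedback control of unstable periodic orbits near a subcritical Hopf bifurcation, Physica D 240 (2011) 859--871.

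\bibitem{Sie} J. Sieber, Generic stabilizability for time-delayed feedback control, Proc. R. Soc. A 472 (2016) 20150593.

\bibitem{dW} B. de Wolff, Equivariant Pyragas control of discrete waves, arXiv:2210.02211.

\bibitem{Nak} H. Nakajima, On analytical properties of delayed feedback control of chaos, Phys. Lett. A 232 (1997) 207--210.

\bibitem{HKR} E. Hooton, P. Kravetc, D. Rachinskii, Equivariant versions of odd number theorem, arXiv:1701.00297.

\bibitem{dWS} B. de Wolff, I. Schneider, Geometric invariance of determining and resonating centers: odd- and any-number limitations of Pyragas control, Chaos 31 (2021), arXiv:2103.09168.

\bibitem{Just} W. Just, E. Reibold, H. Benner, K. Kacperski, P. Fronczak, J. Ho{\l}yst, Limits of time-delayed feedback control, Phys. Lett. A 254 (1999) 158--164.

\bibitem{Fie08} B. Fiedler, Time-delayed feedback control: qualitative promise and quantitative constraints, in: Proc. 6th EUROMECH Nonlinear Dynamics Conference, St. Petersburg, 2008.

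\bibitem{Nov} V. Novi\v{c}enko, Delayed feedback control of synchronization in weakly coupled oscillator networks, arXiv:1504.07521.

\bibitem{FF} M. E. Fisher, A. T. Fuller, On the stabilization of matrices and the convergence of linear iterative processes, Proc. Cambridge Philos. Soc. 54 (1958) 417--425.

\bibitem{HVL} J. K. Hale, S. M. Verduyn Lunel, Introduction to Functional Differential Equations, Springer, New York, 1993.

\bibitem{Pyr01} K. Pyragas, Control of chaos via an unstable delayed feedback controller, Phys. Rev. Lett. 86 (2001) 2265--2268.

\bibitem{KHKM} H. Kokame, K. Hirata, K. Konishi, T. Mori, Difference feedback can stabilize uncertain steady states, IEEE Trans. Automat. Control 46 (2001) 1908--1913.

\end{thebibliography}

\end{document}
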